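# Mobile Sinks Without Handover in Wireless Sensor Networks: The Price in Lifetime and in Sinks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A lifetime-optimal schedule for $m$ mobile sinks moves them jointly and keeps reassigning sensors from one sink to another. We ask what is lost if such handover is forbidden, so that each sensor's data rate is divided among the sinks once and each sink then moves on its own. We assume symmetric links and negligible traveling times; rates and energy reserves are arbitrary. In unit disk graphs, $7m$ sinks without handover achieve a constant fraction of the optimal lifetime of $m$ cooperating sinks. In general, if $\kappa$ cliques cover the neighborhood of every sink location, then $(1+\epsilon)\kappa m$ sinks lose a factor $O(\log \kappa m/\log\log \kappa m)$ for fixed $\epsilon>0$. For general graphs and fixed $\kappa\ge4$, both bounds are tight. With $\kappa m-1$ sinks the loss can be linear in $m$, and a loss of order $\log m/\log\log m$ can persist with $m\,\mathrm{polylog}\,m$ sinks. Extra sinks are needed even on a line.**

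***Index Terms*—Handover, lifetime, multicommodity flow, sink mobility, wireless sensor networks (WSNs).**

## I. INTRODUCTION

Moving the sinks of a wireless sensor network (WSN) spreads the forwarding load over many nodes. Luo and Hubaux [1] formulated the resulting problem of *maximizing network lifetime* (MNL). They showed that it is NP-hard for multiple sinks, and they solved the case of a single mobile sink (MNL-SMS) efficiently.

The solutions of these two problems are also operated differently. A single sink needs only a list of pause times. A schedule for several sinks prescribes joint layouts, and each change of layout may redirect a node to another sink. This *handover* requires the sinks to keep a common timetable and spreads a node's readings over changing collectors. The simple alternative is to give each sink a permanent *territory*, that is, a fixed share of the data, and to run one single-sink schedule per territory.

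We ask how much lifetime the best choice of territories gives up. Equivalently, does MNL decompose into copies of MNL-SMS? Freezing the assignment of one epoch is not a safe way to do this, because the optimum may balance its load precisely by changing the assignment.

The answer depends on the number $\kappa$ of cliques needed to cover the neighborhood of a sink location. Our contributions, for networks with symmetric links, are as follows.

- In geometric networks, which include unit disk and planar graphs, $(1+\epsilon)\kappa m$ sinks without handover lose only a factor $O(\epsilon^{-3})$ against $m$ cooperating sinks.
- In arbitrary networks, they lose a further factor $O(\log\kappa m/\log\log\kappa m)$.
- This factor is unavoidable in 4-regular networks of identical nodes, even with polylogarithmically many times more sinks.
- With $\kappa m-1$ sinks the loss can be $m/\kappa$, and with $m$ sinks it can be $\Omega(m)$ on a line.

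Section II reviews earlier work. Sections III and IV give the model and the main theorem, and Section V proves the impossibility results. Section VI derives a flow problem from a given schedule. Section VII builds the territory of one sink, and Section VIII combines such territories. Section IX concludes.

## II. RELATED WORK

### A. Multiple Mobile Sinks

Gandham *et al.* [2] reposition several sinks round by round. The framework of [1] optimizes all layouts and routes jointly. Later proposals include heuristics for coordinated movement [3], schedules with travel and hop limits [4], and geometrically designed trajectories [5]. We know of no worst-case comparison between fixed territories and the cooperative optimum.

### B. Decomposing Flows

The closest mathematical result is the well-linked decomposition of Chekuri, Khanna, and Shepherd [6]. It converts a flow between $k$ terminal pairs into disjoint subgraphs that support product flows, losing a factor $O(\log^2k)$ in general and $O(\log k)$ in planar graphs. That decomposition discards demand and does not aim at a prescribed number of parts. Our territories may overlap, but they must carry all the data, and their number is limited. A tradeoff between path length and congestion like the one in Appendix B appears in hop-constrained expander decompositions [7].

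We borrow several ideas: routing through a random intermediate point [8], entropy increments of random walks [9], dependent random choice [10], and the use of separators to find dense subgraphs of string graphs [11]. We also invoke three theorems, stated where they are used: a separator theorem [12], restricted invertibility [13], and the existence of Cayley graphs of large girth [14].

## III. SYSTEM MODEL

The network is an undirected graph $G$ on $n$ nodes, with the following properties.

- A) Node $v$ has a data rate $\lambda_v\ge0$ and an energy reserve $E_v\ge0$, both rational.
- B) Sinks pause at *sites* from a finite set that includes the node positions. They travel in negligible time and may share a site.
- C) A sink at site $k$ hears a set $\mathcal N(k)$ of nodes. At the position of a node, this is the closed neighborhood of that node.
- D) A *route* from $v$ to $k$ is a path from $v$ to a node of $\mathcal N(k)$. A node located at $k$ may also use the empty route.
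- E) A unit of data costs one unit of energy at every node of its route.

Let $\kappa$ be the least positive integer such that every $\mathcal N(k)$ is a union of at most $\kappa$ cliques. In a unit disk graph whose sinks have unit range, six sectors give $\kappa\le6$. With *on-graph* mobility, where all sites are node positions, $\kappa$ is at most the maximum degree if $G$ has an edge.

We call $G$ *geometric* if it is the intersection graph of connected vertex sets of a $K_h$-minor-free graph, where $h$ is fixed. Unit disk graphs and planar graphs are geometric with $h=5$. Constants in statements about geometric networks may depend on $h$.

*Remarks:* Assumption D) retains the substitution effect of [1], by which a sink relieves the node at its position. A per-node cost $e_v^{\rm tx}+e^{\rm rx}$ can be absorbed into $E_v$. Assumption E) then also charges a node for receiving its own data, which changes lifetimes by a factor of at most 2 when $e^{\rm rx}\le e_v^{\rm tx}$. Unlike [1], we require symmetric links and allow colocated sinks.

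## IV. PROBLEM FORMULATION

### A. Network Lifetime

An *$m$-sink schedule* consists of epochs, each occupying a fraction of the time. In each epoch the sinks are placed at sites, and every rate $\lambda_v$ is divided among routes to those sites. The *load* of a node is the time-averaged rate on the routes that contain it. The lifetime is the largest $T$ with $T\cdot\mathrm{load}(v)\le E_v$ for all $v$. Its optimum over schedules, the value of MNL, is denoted by $T_m$.

### B. Schedules Without Handover

A *handover-free schedule* with $s$ sinks consists of nonnegative rate vectors $\lambda^1+\dots+\lambda^s=\lambda$, the territories, and a single-sink schedule for each $\lambda^j$. The loads of these $s$ schedules add up. Each sink may visit its sites in any order, regardless of the others. We write $T_s^{\rm hf}$ for the optimal lifetime.

> INSTANCE: A network and integers $s\ge m$.
>
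> QUESTION: How large can $T_m/T_s^{\rm hf}$ be?

Logarithms are natural. Set $\alpha=1$ if $G$ is geometric, and $\alpha=\log(16\kappa m)/\log\log(16\kappa m)$ otherwise.

*Theorem 1:* If $0<\epsilon\le1$ and $s\ge(1+\epsilon)\kappa m$, then
$$T_s^{\rm hf}\ \ge\ \Omega(\epsilon^3/\alpha)\,T_m .$$
In particular, $T^{\rm hf}_{7m}=\Omega(T_m)$ in unit disk graphs.

The proof occupies Sections VI–VIII. It establishes existence, and we make no claim about running time or the size of the constants.

## V. LIMITS OF SCHEDULES WITHOUT HANDOVER

All examples in this section use on-graph mobility.

### A. The Number of Sinks

*Proposition 1:* For every $m$ there is a line network with $T_m\ge(m+1)/2$ and $T_m^{\rm hf}\le4$.

*Proof:* Take $m+1$ sources of rate 1, with two relays of rate 0 in each gap between consecutive sources. All energies are 1. Let the sinks sit on all sources but one, omitting each source equally often. The omitted source sends to an adjacent source, so all loads are at most $2/(m+1)$.

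Now take $m$ territories and choose a weighted median source for each. Some source $i$ is not chosen. For sink $j$, consider the gap next to $i$ in the direction of the median of $\lambda^j$. The territory has rate at least $\lambda_i^j$ on each side of this gap. Wherever the sink is, the data of one side pass through a relay in the gap. The at most four relays around $i$ thus have total load at least $\sum_j\lambda^j_i=1$. ■

*Proposition 2:* For all $\kappa\ge2$ and $m$, there is a network with parameter $\kappa$ such that $T_m\ge1$ and $T^{\rm hf}_{\kappa m-1}\le\kappa/m$.

*Proof:* Take $\kappa$ groups of $m$ sources, each source with rate and energy 1. All other nodes have rate 0. For every transversal $e$, consisting of one source per group, add a node $e$ of energy 0. For each $i\in e$, add a relay $(i,e)$ of energy $m^{1-\kappa}$ adjacent to $e$. Make each source and its relays a clique. The resulting parameter is $\kappa$.

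Let the sinks run through all partitions of the sources into $m$ transversals. Each relay then has load $m^{1-\kappa}$, so $T_m\ge1$.

With $\kappa m-1$ territories, some territory has total rate greater than 1 and hence involves at least two sources. Suppose that the lifetime $T$ is positive. Nodes of energy 0 cannot relay, so the sink of this territory only pauses at transversals containing all its sources. There are therefore at most $\kappa$ such sources. Each reaches the sink through at most $m^{\kappa-2}$ relays, whose total energy is at most $1/m$. Hence $T\le\kappa/m$. ■

### B. The Lifetime

*Proposition 3:* Fix $b\ge1$. For all large $m$ there is a 4-regular network with unit rates, unit energies, and $\log n=\Theta(\log m)$, in which every $s\le m\log^bm$ satisfies
$$T_m/T_s^{\rm hf}=\Omega\big(\log m/(b\log\log m)\big).$$

*Proof:* For all large primes $p$, there is a 4-regular Cayley graph with $p(p^2-1)$ vertices and girth $\Omega(\log p)$ [14]. Let $r=\lceil(b+1)\log\log m\rceil$. By Bertrand's postulate, we can choose such a graph with $m3^r/10\le n\le m3^r$.

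Balls of radius $r$ have at least $3^r$ nodes. A maximal set of nodes at pairwise distance greater than $2r$ therefore has size at most $m$, and every node is within distance $2r$ of it. Use this layout with shortest routes, and average over its translates by the group. Every load is at most $2r$, so $T_m\ge1/(2r)$.

We show that every handover-free schedule has a load $\Omega(\log m)$. Choose $R=\Omega(\log m)$ such that balls of radius $2R$ induce trees. Call a route *short* if it has at most $R$ nodes. If the other routes carry rate at least $n/10$, the average load is at least $R/10$.

Otherwise, note that territories of rate at least $n/(2s)$ hold at least half of the total rate. One of them, of rate $\rho\ge n/(2s)\ge(\log m)/20$, sends at least $4/5$ of its flow along short routes. Sample a unit of its flow. The source $v$ and the site $k$ are independent, because the territory is fixed.

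For some site $k_0$, the route is short with conditional probability at least $4/5$. Thus $v$ is within distance $R$ of $k_0$ with probability at least $4/5$. With probability at least $3/5$, both the route and $k$ lie in the tree $\mathcal T$ induced by the ball of radius $2R$ around $k_0$.

Choose a centroid $c$, so that each component of $\mathcal T-c$ contains $v$ with probability at most $1/2$. By independence, $v$ and $k$ share a component with probability at most $1/2$. So, with probability at least $1/10$, either $v=c$ or the route contains $c$ or a neighbor of $c$. These five nodes have total load at least $\rho/10-1$. ■

## VI. THE INDUCED FLOW PROBLEM

Fix an optimal $m$-sink schedule. It solves a linear program, so we may take it to be rational. We will construct a handover-free schedule that multiplies the load of every node by $O(\alpha/\epsilon^3)$.

### A. Strands

Let $\eta=\epsilon/4$. A site is *heavy* if it is occupied for at least a fraction $1-\eta$ of the time. Park a static sink at each of the $s_0$ heavy sites. A node at a heavy site uses the empty route. Any other node that sends at least a fraction $\eta$ of its data to heavy sites now sends all its data there, by scaling its average flows.

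The remaining nodes of positive rate are the *sources*. Each source $v$ discards its routes to heavy sites and replaces its empty route by the one-node route $(v)$. It then restores its average rate by scaling by at most $1/(1-\eta)$. The site of $v$ is not heavy, so its original load was at least $\eta\lambda_v$. All these changes therefore multiply loads by $O(1/\epsilon)$.

Partition every $\mathcal N(k)$ into at most $\kappa$ cliques. A *cluster* $C$ consists of an epoch, a non-heavy site occupied in that epoch, and one of the cliques of that site. Let $p_C$ be the time fraction of its epoch.

Cut the sources' time-averaged flows into *strands* of equal rate, and take this rate as the unit. A strand has a source, a nonempty route, and a cluster whose clique contains the last node of the route. If there are no strands, we are done. Otherwise, the strands are the edges of a bipartite multigraph $B$ on sources and clusters, from which we drop isolated vertices.

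Let $d$ denote degrees in $B$, with $d(S)=\sum_{a\in S}d(a)$, and let $w$ denote edge multiplicities. Put $g_0(v)=0$ for sources and $g_0(C)=p_C/((1-\eta)d(C))$ for clusters. Since $d(v)=\lambda_v$,
$$w(v,C)\le d(v)\,d(C)\,g_0(C).\tag{1}$$
On average, at most $m-(1-\eta)s_0$ non-heavy sites are occupied. Hence $M:=\sum_ad(a)g_0(a)\le\kappa m/(1-\eta)-\kappa s_0$. As $1/(1-\eta)\le1+\epsilon/3$,
$$M\le2\kappa m,\qquad s-s_0-M\ge\tfrac23\epsilon\kappa m.\tag{2}$$

### B. Plans

Two strands *touch* if their routes contain a common node or adjacent nodes. In particular, strands with a common end in $B$ touch. A *chain* is a sequence of strands in which consecutive ones touch. A flow on chains has *congestion* $L$ if each strand carries at most $L$, counting repeated visits.

For a nonzero vector $u\ge0$ on strands, let $|u|$ be the sum of its entries. Let $D(u)$ be the demand of $u(x)u(y)/|u|$ from each $x$ to each $y$. An *$L$-plan of size $N$* is a family of such vectors $z_1,\dots,z_N$ that sum to the all-ones vector and whose demands $D(z_j)$ can be routed together with congestion $L$.

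A plan gives a handover-free schedule for the sources. Sink $j$ receives the share $z_j(x)$ of each strand $x$, and it pauses at the site of strand $y$ for the time fraction $z_j(y)/|z_j|$. Its time-averaged demand is then $D(z_j)$. The nodes of a chain from $x$ to $y$ contain a route from the source of $x$ to the site of $y$. Consequently,

$(*)$ *an $L$-plan of size $N$, with $L\ge1$, gives a handover-free schedule with $s_0+N$ sinks that multiplies the original loads by $O(L/\epsilon)$.*

We repeatedly use the following *mixing* operation. Suppose that $0\le a,b\le Ku$ and $|a|=|b|>0$. Route the demand $a(x)b(y)/|a|$ through an independent intermediate strand of law $u/|u|$. Each leg is a demand of at most $KD(u)$, so the cost is at most $2K$ times that of $D(u)$.

*Lemma 1:* Suppose that $D(u_1),\dots,D(u_N)$ can be routed together with congestion $L$. Suppose also that one unit from every strand can be shipped along chains with congestion $L'$, and labeled so that the amount with label $j$ ending at $x$ is at most $Ku_j(x)$. Then there is a $(2L'+2KL)$-plan of size at most $N$.

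*Proof:* Let $z_j(x)$ be the amount with label $j$ starting at $x$, and omit unused labels. To route $D(z_j)$, draw two independent shipments with label $j$. Follow the first, cross to the end of the second by mixing through $u_j$, and follow the second backward. ■

### C. Isolating One Scale

A *$\phi$-core* is a nonempty set $F$ of edges such that every vertex $a$ in its vertex set $V(F)$ meets at least $\phi d(a)$ edges of $F$. Deleting violating vertices one at a time proves the following *peeling property*. If an edge set contains no $\phi$-core, the vertices can be ordered so that each $a$ has fewer than $\phi d(a)$ of these edges to later vertices. In particular, any $\phi d(S)$ or more edges inside a nonempty set $S$ contain a $\phi$-core.

Different clusters may collect at very different rates, so we smooth $g_0$. Let $P$ be the random-walk operator of $B$, and let $g=\sum_{i\ge0}2^{-i}P^ig_0$. Then $g\ge g_0$, $g>0$, $Pg\le2g$, and $\sum_ad(a)g(a)=2M$.

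*Lemma 2:* Every $\frac13$-core contains a $\frac1{24}$-core $F$ such that $1/(576\rho)\le g\le1/\rho$ on $V(F)$ for some $\rho>0$. Consequently,
$$w(a,b)\le d(a)d(b)/\rho\ \text{ on }V(F),\qquad d(V(F))\le1152M\rho.\tag{3}$$

*Proof:* Let $S$ be the vertex set of the given core, which has at least $d(S)/6$ edges. Since $Pg\le2g$, at most $d(a)/12$ edges join $a$ to vertices $b$ with $g(b)>24g(a)$. Discarding all such edges leaves at least $d(S)/12$ edges.

Cut the range of $\log g$ into intervals of length $2\log24$ with a uniformly random offset. Each remaining edge has both ends in one interval with probability at least $1/2$. For some offset and some interval, the corresponding nonempty set $S'\subseteq S$ therefore spans at least $d(S')/24$ edges. Apply the peeling property. The bounds (3) follow from (1) and $\sum dg=2M$. ■

## VII. A TERRITORY FOR A SINGLE MOBILE SINK

We next find a territory inside any such core. It is chosen so that every strand used for relaying also contributes data in proportion.

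*Proposition 4:* Let $F$ be a $\frac1{24}$-core satisfying (3). There is a vector $u$ supported on $F$, with $0\le u\le1$ and $|u|=\Omega(\rho)$, such that $D(u)$ can be routed with at most $O(\alpha)u(x)$ on every strand $x$.

*Proof:* See Appendix A for geometric networks and Appendix B for general networks. ■

We call such a vector a *hub*. Both appendices construct a random chain with independent ends and rely on the next two lemmas.

*Lemma 3:* Let $x_0,\dots,x_\ell$ be a random chain of fixed length with $x_0$ and $x_\ell$ independent. Given $\beta_0,\dots,\beta_\ell>0$, put $u(x)=\sum_i\beta_i\Pr[x_i=x]$. Then $D(u)$ can be routed with at most $3(|u|/\min_i\beta_i)\,u(x)$ on each strand $x$.

*Proof:* Independently draw two chains and two indices $i,i'$, the latter with probabilities proportional to $\beta$. The strands $x_i$ and $x'_{i'}$ are independent with law $u/|u|$. Join them by returning to $x_0$, following a third chain conditioned to run from $x_0$ to $x'_\ell$, and returning to $x'_{i'}$. Because the ends are independent, the third chain has the original law. Sending $|u|$ units in this way puts at most $3|u|\sum_i\Pr[x_i=x]$ on $x$. ■

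Consider a graph with symmetric weights $\omega\ge0$, possibly with loops, and positive degrees $d(a)=\sum_b\omega(a,b)$. Its *volume* is $\mathrm{vol}=\sum_ad(a)$. We call it *$\rho$-spread* if $\omega(a,b)\le d(a)d(b)/\rho$ for all $a,b$. After one or more random-walk steps, every law on such a graph is at most $d/\rho$ pointwise.

*Lemma 4:* A $\rho$-spread graph of volume at most $W\rho$ has a distribution on four-step walks with independent ends, in which each step equals $(a,b)$ with probability at most $48W\omega(a,b)/\rho$.

*Proof:* Let $\omega_2(x,z)=\sum_c\omega(x,c)\omega(c,z)/d(c)$. Call $(x,z)$ *bad* if $\omega_2(x,z)<d(x)d(z)/(16\,\mathrm{vol})$. Two independent neighbors of a stationary vertex have joint law $\omega_2/\mathrm{vol}$, so they form a bad pair with probability at most $1/16$. Fix a vertex for which this bound holds, and let $\mu\le d/\rho$ be the law of its neighbor.

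The vertices whose bad partners have $\mu$-measure at most $1/4$ form a set of measure at least $3/4$. Draw $x,x'$ independently from $\mu$ conditioned on this set. Draw $z$ from $\mu$ conditioned on being bad with neither, an event of probability at least $1/2$. The law of $(x,z)$ is at most $3\mu(x)\mu(z)$.

Join $x$ to $z$ through a vertex $c$ chosen with probability $\omega(x,c)\omega(c,z)/(d(c)\omega_2(x,z))$. Then
$$\Pr[x,c,z]\le\frac{48\,\mathrm{vol}}{\rho^2}\cdot\frac{\omega(x,c)\omega(c,z)}{d(c)}.$$
Summing over $z$ or over $x$ bounds the two steps. Join $z$ to $x'$ in the same way. ■

## VIII. TERRITORIES FOR MULTIPLE MOBILE SINKS

### A. Covering All the Data

*Proposition 5:* There is an $O(\alpha)$-plan of size $O(M)$.

*Proof:* We add hubs $u_1,u_2,\dots$ greedily. A strand $x$ is *saturated* once $\sum_ju_j(x)\ge1$. As long as the unsaturated strands contain a $\frac13$-core, Lemma 2 and Proposition 4 supply another hub supported on them. Throughout, $\sum_ju_j<2$.

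Give a strand $ab$ the weight $g(a)+g(b)$. The total weight is $2M$. Each hub has weighted size $\Omega(1)$, because $|u_j|=\Omega(\rho)$ and $g\ge1/(576\rho)$ on its core. The process therefore stops after $O(M)$ hubs. Their demands can be routed together with congestion $O(\alpha)$.

By the peeling property, we can now order the vertices of $B$ so that each $a$ has fewer than $d(a)/3$ unsaturated strands to later vertices. Say that $a$ *owns* these strands. Put one unit on every strand and process the vertices from last to first. Vertex $a$ collects everything on the strands it owns and spreads it evenly over its other strands, which number more than $2d(a)/3$.

An owned strand receives data only from its other end, which is processed before its owner. Inductively, it holds at most 2 when collected, and each vertex adds at most 1 to any strand. All data thus end on saturated strands, with at most 3 on each, and the congestion is 3. Label the data ending at $x$ in proportion to the values $u_j(x)$, and apply Lemma 1 with $K=3$. ■

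### B. Reducing the Number of Sinks

We use the following case of the restricted invertibility theorem of Spielman and Srivastava [13, Theorem 2]. Let $\mathbf A$ be positive semidefinite of order $N$, with norm at most 1 and trace at least $\tau>0$. For $0<\xi<1$, it has a principal submatrix of order at least $\lfloor\xi^2\tau\rfloor$ whose eigenvalues are at least $(1-\xi)^2\tau/N$.

*Proposition 6:* Given an $L$-plan of size $N$ with $L\ge1$, and an integer $s'$ with $M<s'<N$, there is an $O(L/\gamma)$-plan of size at most $s'$, where $\gamma=(s'-M)^2/(4N^2)$.

*Proof:* Let $\Pi_{\rm s}$ and $\Pi_{\rm c}$ be the orthogonal projections that average a vector over strands with the same source and the same cluster, respectively. The matrix $Q=\Pi_{\rm s}\Pi_{\rm c}\Pi_{\rm s}$ is doubly stochastic and satisfies $0\preceq Q\preceq I$. Its three steps route the demand $Q(x,y)$ with congestion 4. By (1),
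$$\operatorname{tr}Q=\sum_{v,C}\frac{w(v,C)^2}{d(v)d(C)}\le\sum_Cd(C)g_0(C)=M.$$

Let $Z$ have columns $z_j/\sqrt{|z_j|}$. Since $ZZ^{\top}$ is symmetric and stochastic, $\|Z\|\le1$. Thus $\mathbf A=I-Z^{\top}QZ$ satisfies $0\preceq\mathbf A\preceq I$ and $\operatorname{tr}\mathbf A\ge N-M$. Take $\tau=N-M$ and $\xi^2=(N-s')/(N-M)$. Using $1-\xi\ge(1-\xi^2)/2$, we obtain a set $\sigma$ of at least $N-s'$ indices on which $\mathbf A\succeq\gamma I$.

Put $R(j,j')=z_j^{\top}Qz_{j'}$, so that row $j$ of $R$ sums to $|z_j|$. For $J\subseteq\sigma$, evaluate $\mathbf A$ on the vector with entries $\sqrt{|z_j|}$ on $J$ and zero elsewhere. This gives
$$\sum_{j\in J,\ j'\notin J}R(j,j')\ge\gamma\sum_{j\in J}|z_j|.$$
By the max-flow min-cut theorem, an acyclic flow $f\le R/\gamma$ carries a supply $|z_j|$ from every $j\in\sigma$ to the indices outside $\sigma$, where it stops.

Realize each $f(j,j')>0$ by sending $f(j,j')z_j(x)Q(x,y)z_{j'}(y)/R(j,j')$ from $x$ to $y$. These transfers total at most $Q/\gamma$, so they have congestion $4/\gamma$. The arrivals and the departures at index $j$ are each bounded by $z_j/\gamma$.

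For $j\in\sigma$, move $z_j$ and the arrivals to the departure points by mixing through $z_j$. Altogether this costs congestion $2(1+1/\gamma)L$. For $j\notin\sigma$, give $z_j$ and the arrivals the label $j$. Apply Lemma 1 to the vectors $z_j$ with $j\notin\sigma$, taking $K=1+1/\gamma$. ■

*Proof of Theorem 1:* Proposition 5 gives an $O(\alpha)$-plan of size $N=O(\kappa m)$. If $N>s-s_0$, apply Proposition 6 with $s'=s-s_0$. By (2), $\gamma=\Omega(\epsilon^2)$. In either case we have an $O(\alpha/\epsilon^2)$-plan of size at most $s-s_0$, and $(*)$ completes the proof. ■

### C. One Sink per Node

Theorem 1 allows a node to divide its rate among several sinks. For identical nodes, this can be avoided.

*Corollary 1:* Suppose that all nodes have the same positive rate and energy, $m\le n/2$, $0<\epsilon\le1$, and $s\ge(1+\epsilon)\kappa m$. There is a handover-free schedule with $s$ sinks that assigns each node to one sink and has lifetime
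$$\Omega\big(T_m/(\alpha\epsilon^{-3}+\log n/\log\log n)\big).$$

*Proof:* Normalize rates and energies to 1. In any $m$-sink schedule, some node has no sink at its position for at least half of the time, so $T_m\le2$. Starting from Theorem 1, independently assign each node $v$ to sink $j$ with probability $\lambda_v^j$, and scale its routes accordingly. Each load is a sum of independent variables in $[0,1]$ with total mean $O(\alpha\epsilon^{-3}/T_m)$. By Chernoff and union bounds, with positive probability all loads are $O(\alpha\epsilon^{-3}/T_m+\log n/\log\log n)$. ■

*Remarks:* For fixed $\epsilon$, the loss is $O(\log n/\log\log n)$, since $\kappa\le n$. Proposition 3 shows that this order is optimal for general graphs.

## IX. CONCLUSION

For symmetric links, we have determined the order of the lifetime lost by forbidding handover when $(1+\epsilon)\kappa m$ sinks are available and $\epsilon$ and $\kappa\ge4$ are fixed. The worst-case loss is constant in geometric networks and $\Theta(\log m/\log\log m)$ in general. The threshold of $\kappa m$ sinks cannot be lowered in general graphs.

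Three questions remain open. We do not know whether $(1+\epsilon)m$ sinks suffice for a constant loss in unit disk graphs, or whether a constant loss is possible there with one sink per node. We have also not determined the best dependence on $\epsilon$.

## APPENDIX A: PROOF OF PROPOSITION 4 FOR GEOMETRIC NETWORKS

We use a separator theorem stated by Lee [15] and proved by Davies, Rzążewski, Spalding-Jamieson, and Walczak [12, Theorem 1.2]. For some $c_h\ge1$, every geometric graph with $y$ vertices and $e$ edges has a set of at most $c_h\sqrt e$ vertices whose removal leaves components of size at most $2y/3$. These components can be grouped into two sides, each of size at most $2y/3$.

The touching graph of the strands is geometric: represent a strand by the union of the sets that represent its nodes. For $Y\subseteq F$, let $e(Y)$ count ordered touching pairs in $Y$, including pairs $(x,x)$. Put
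$$c=(10c_h)^{-2},\qquad\theta=10^{-5},\qquad\delta=\theta(22c_h)^{-4}.$$

**A dense subset exists.** We claim that some $Y\subseteq F$ has $|Y|\ge\delta\rho$ and $e(Y)\ge c|Y|^2$. Suppose not. We first show by induction on $|Y|$ that
$$e(Y)\le(\delta\rho)^{1/2}|Y|^{3/2}\quad\text{for all }Y\subseteq F.\tag{4}$$
This is immediate if $|Y|\le\delta\rho$. Otherwise $Y$ has a separator of size at most $|Y|/10$. Add it to both sides. The resulting two sets contain all touching pairs, each has size at most $\frac{23}{30}|Y|$, and their sizes sum to at most $1.1|Y|$. Since $1.1\sqrt{23/30}<1$, (4) follows.

Now split $F$ recursively, deleting separators, until every part has at most $\theta\rho$ strands. By (4), splitting a part of size $y$ deletes at most a fraction $c_h(\delta\rho/y)^{1/4}$ of it. Charge this amount to each of its strands. Part sizes shrink by a factor of at most $2/3$ at each level, so a strand is charged at most $11c_h(\delta/\theta)^{1/4}=1/2$ in total.

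At least $|F|/2\ge d(V(F))/96$ strands survive. They contain a $\frac1{96}$-core $F'$ that is connected in $B$. This core lies in one part, so $|F'|\le\theta\rho$. On the other hand, for any $a\in V(F')$, (3) gives
$$d(a)/96\le d(a)\,d(V(F'))/\rho .$$
Hence $|F'|\ge d(V(F'))/192\ge\rho/18432>\theta\rho$. This contradiction proves the claim.

**The hub.** Take $Y$ as in the claim. Repeatedly delete strands that touch fewer than $c|Y|/2$ remaining strands. Each deletion destroys fewer than $c|Y|$ ordered pairs, so a nonempty set remains. With unit weights on touching pairs, it is $\rho'$-spread for $\rho'=(c|Y|/2)^2$ and has volume at most $(4/c^2)\rho'$.

Lemma 4 gives a chain of five strands with independent ends. Each position takes any given value with probability $O(1/|Y|)$. Apply Lemma 3 with every $\beta_i$ equal to a sufficiently small constant times $|Y|$. Then $u\le1$, $|u|=\Omega(\rho)$, and each strand $x$ carries at most $15u(x)$. Q.E.D.

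## APPENDIX B: PROOF OF PROPOSITION 4 FOR GENERAL NETWORKS

In this appendix, $d$ and $P$ are the degrees and the random-walk operator of the multigraph under discussion. For a $\rho$-spread multigraph, define
$$\Gamma_t=\max_{a,b}\ \sum_{i=1}^t\rho\,P^i(a,b)/d(b)\ \le\ t.$$

*Lemma 5:* Consider a $\rho$-spread multigraph of volume at most $W\rho$. Let $t\ge1$ be an integer, and put $A=e^2W^{2/t}$. There is a distribution on walks of a fixed length at most $4t$ such that:

1. the ends are independent, with laws at most $O(A^2)\,d/\rho$;
2. each edge is traversed $O(A^2\Gamma_t/\rho)$ times in expectation.

*Proof:* Let $X_0,X_1,\dots$ be the stationary random walk, and put
$$\Phi_i=\mathbb E\log\frac{d(X_i)}{P^i(X_0,X_i)}.$$
For $i\ge1$, spreadness and Jensen's inequality give $\log\rho\le\Phi_i\le\log(W\rho)$. Hence $\Phi_{i+1}-\Phi_i\le(\log W)/t$ for some $1\le i\le t$. By stationarity, this difference is $\mathbb E\log r$, where
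$$r=P^i(X_1,X_{i+1})/P^{i+1}(X_0,X_{i+1}).$$

Condition on a value $X_0=a$ for which $\mathbb E\log r\le(\log W)/t$. Let $\pi$ be the conditional law of $(X_1,X_{i+1})$. Its marginals $\mu,\nu$ are at most $d/\rho$, and $r=\pi/(\mu\otimes\nu)$. The negative part of $\log r$ has expectation at most $\mathbb E(1/r)\le1$. Markov's inequality therefore gives $\Pr[r\le A]\ge1/2$.

On two copies of the vertex set, form the bipartite graph with weights $\pi$ on the pairs with $r\le A$. Repeatedly delete left vertices $x$ of degree below $\mu(x)/8$, right vertices $y$ of degree below $\nu(y)/8$, and isolated vertices. This removes weight at most $1/4$. The nonempty remainder is $1/(64A)$-spread and has volume at most 2.

Lemma 4 gives a four-step walk with independent ends. The law of each step, read from left to right, is at most $O(A^2)\pi$. This proves the first property.

Replace each step by the walk $X_1,\dots,X_{i+1}$ conditioned on its two ends, reversed when necessary. The law of each segment is at most $O(A^2)$ times that of this walk given $X_0=a$. The latter traverses a given edge $bb'$ an expected
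$$\sum_{j=1}^i\left(\frac{P^j(a,b)}{d(b)}+\frac{P^j(a,b')}{d(b')}\right)\le\frac{2\Gamma_t}{\rho}$$
times. This proves the second property. ■

By (2) and (3), the multigraph $F$, with its own degrees, is $\rho_0$-spread for $\rho_0=\rho/576$. Its volume is at most $W\rho_0$, where $W$ is a large constant times $\kappa m$. Set
$$t=\lceil8\log W/\log\log W\rceil=O(\alpha).$$
Then $W^{4/t}\le\sqrt{\log W}\le t$. Cores below are defined relative to the degrees of $F$.

**Case 1: $F$ contains a $\frac1{16}$-core $F'$ with $d(V(F'))\le t\rho_0$.** With its own degrees, $F'$ is $\rho'$-spread for $\rho'=\rho_0/256$, and its volume is at most $256t\rho'$. Apply Lemma 5 to $F'$ with $t'=\lceil\log(256t)\rceil$. Here $A=O(1)$ and $\Gamma_{t'}\le t'=O(t)$.

**Case 2: there is no such core.** We show that $\Gamma_t\le4$. Fix $a$, and put
$$f_i(b)=\rho_0P^i(a,b)/d(b),\qquad f=\sum_{i=1}^tf_i,\qquad\psi=\max(f-1,0).$$
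Reversibility gives $f_{i+1}=Pf_i$. Hence $f\le f_1+Pf$, which implies $\psi\le f_1+P\psi$.

Use the inner product with weights $d/\rho_0$. Since $f_1\le1$ and $\sum df_1=\rho_0$, we have $\|f_1\|\le1$. Since $\sum df=t\rho_0$, the support $S$ of $\psi$ has $d(S)\le t\rho_0$. The edges inside $S$ thus contain no $\frac1{16}$-core. By the peeling property, they can be oriented with out-degrees less than $d/16$. Cauchy–Schwarz gives
$$\langle\psi,P\psi\rangle=\frac2{\rho_0}\sum_{b\to b'}\psi(b)\psi(b')\le\frac12\|\psi\|^2 .$$
It follows that $\|\psi\|^2\le\|\psi\|+\frac12\|\psi\|^2$, so $\|\psi\|\le2$. Spreadness now yields, for every $b$,
$$(P\psi)(b)^2\le\sum_{b'}P(b,b')\psi(b')^2\le\|\psi\|^2\le4.$$
Therefore $f\le1+f_1+P\psi\le4$. Apply Lemma 5 to $F'=F$ with $\rho'=\rho_0$. Here $A^2=O(t)$.

**The hub.** In both cases we have a $\rho'$-spread subgraph $F'$ with $\rho'=\Omega(\rho)$, and a distribution on walks in $F'$ of fixed length $O(t)$. The ends are independent, with laws at most $O(t)\,d/\rho'$. Each edge is traversed $O(t/\rho')$ times in expectation.

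Extend each end independently by two random-walk steps in $F'$. The first added step uses any given edge with probability $O(t/\rho')$. By spreadness, the second does so with probability at most $2/\rho'$. The edges of the extended walk form a chain with independent ends.

Apply Lemma 3 with $\beta_0=c'\rho'$ and all other $\beta_i=c'\rho'/t$. For a sufficiently small constant $c'$, we obtain $u\le1$, $|u|=\Theta(\rho')$, and $|u|/\min_i\beta_i=O(t)=O(\alpha)$. Q.E.D.
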